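\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\,\mathcal{U}\,}
\newcommand{\T}{\mathcal{T}}
\newcommand{\OUT}{\mbox{\sc out}}
\newcommand{\expn}{\mathit{expn}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\least}{\mathrm{least}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\medskip\noindent{\large\bf #1}\ }

\begin{document}

\title{Generating Distinct Finite Tests from Hierarchical State Machines\\
in Time Near-Linear in the Grade}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Keywords:} Model Checking, Test Generation, Graded Temporal Logics,
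Hierarchical State Machines, Compressed Words.

\begin{abstract}
\noindent
Graded CTL has been proposed as a way to obtain many test cases from one run of a model
checker on a hierarchical state machine (HSM). Its grades count paths, but a tester sees only
the observations along a path, and doubly exponentially many paths of exponential length can
be the same test. We study the distinct tests given by the evidences of an until formula with
propositional operands. The machine may have loops, nondeterminism and any number of exits.
We give a deterministic algorithm that produces $k$ distinct tests (all of them, if there are
fewer), compressed in one shared straight-line program, in time
$k\cdot\poly(n,\log k,1/\varepsilon)$, where $n$ is the size of the input. Its $i$-th test is
at most $1+\varepsilon$ times as long as the $i$-th shortest test. Under the Strong Exponential
Time Hypothesis the exponent of $k$ cannot be lowered, even for deciding whether more than $k$
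tests exist. The algorithm rests on a partition theorem that reduces the concatenation of finite
sets of words to sumsets of integers. We also prove that the $i$-th test in shortlex order always
has a straight-line program of size $\poly(n,\log i)$. With this we show that the decision problem
is $\mathrm{PP}^{\mathrm{NP}}$-complete for binary $k$, and that computing the $i$-th test of an
HSM is polynomial-time Turing equivalent to the same task on a flat structure.
\end{abstract}

\section{Introduction}\label{intro}

A counterexample returned by a model checker describes a run of the model, and this run can be
replayed as a test case on the real system. A large literature builds on this observation, see
\cite{FWA09}. Two obstacles arise in practice: a test suite needs many different runs, and
realistic models are too large to be written out state by state.

Napoli and Parente \cite{NP11} proposed to address both at once. Specifications are written in
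{\em graded CTL} \cite{FNP09}, whose quantifier $E^{>k}$ asks for more than $k$ evidences of a
path formula. Models are {\em hierarchical state machines} (HSM) \cite{AY01}, in which a vertex
may stand for a whole machine and a machine may be reused many times. They gave a model-checking
algorithm that works on the hierarchy, with the aim of turning the event sequences of the
counterexamples into tests.

The algorithm of \cite{NP11} decides whether many paths exist, and this leaves open how to obtain
many tests. Consider a component that idles for either one or two steps. Let the next machine
call it twice in a row, repeat this doubling $m$ times, and raise an alarm at the end. There are
$2^{2^m}$ evidences for the alarm. A tester who sees only the alarm can tell them apart only by
their duration, so there are just $2^m+1$ tests. Each has length at least $2^m$. Thus we can afford
neither to write tests out in full, nor to list paths and discard the repeated tests. In general
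the collisions are much less regular than in this example, since two runs can produce the same
observations while entering and leaving the machines at different times.

Let us recall what is available. The observation sequences of an HSM form the language of a
small, usually ambiguous, context-free grammar. The words of such a grammar can be listed without
repetition with delay polynomial in their length \cite{Dom00}, but here the length is exponential.
Recent enumeration algorithms for annotated grammars \cite{AJMR22} and for compressed data
\cite{MR22,LS24} list the answers to a query on one given word or tree, which is a different task.
A long word can often be stored as a {\em straight-line program} (SLP), a grammar for that single
word, and equality of SLPs is decidable in polynomial time \cite{Pla94,MSU97}. One can therefore
keep $k$ compressed words for each nonterminal and concatenate them pair by pair. This takes time
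quadratic in $k$, and we know of no better bound in the literature. Over a one-letter alphabet,
concatenation of sets is the sumset of integers, and sparse convolution computes it in time
near-linear in the output \cite{BFN22}. That technique depends on commutativity.

Our contribution concerns the tests given by the evidences of a formula $\theta_1\U\theta_2$ with
propositional operands, on an arbitrary HSM. Let $n$ be the size of the input.
\begin{itemize}
\item We generate $k$ distinct tests, as a shared SLP, in deterministic time
$k\cdot\poly(n,\log k,1/\varepsilon)$. The tests come one at a time, with delay
$\poly(n,\log i,1/\varepsilon)$ before the $i$-th, whose length is within a factor $1+\varepsilon$
of the $i$-th shortest (Theorem~\ref{thm:main}).
\item We show that the $i$-th test in shortlex order has an SLP of its own of size
$\poly(n,\log i)$ (Theorem~\ref{thm:size}).
\item We show that deciding whether there are more than $k$ tests is
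$\mathrm{PP}^{\mathrm{NP}}$-complete for $k$ in binary. Under the Strong Exponential Time
Hypothesis (SETH) it has no $k^{1-\gamma}\poly(n)$ algorithm for any $\gamma>0$
(Theorem~\ref{thm:count}). Computing the $i$-th test is equivalent to $\#\mathrm P$ under
polynomial-time Turing reductions, both for HSMs and for flat structures
(Theorem~\ref{thm:select}).
\end{itemize}
The main tool is a statement about words (Theorem~\ref{thm:partition}). Every finite set $B$ of
words splits into parts $P$, each contained in a set of the form $\rho^*b$, in such a way that for
{\em every} finite set $A$ the sum of the sizes $|AP|$ exceeds $|AB|$ by two logarithmic factors at
most. The principle that small product sets in free groups are caused by periodicity is due to
Razborov \cite{Raz14} and Safin \cite{Saf11}, who used it to bound the growth of powers of a set.
We need a form of it that accounts for the collisions in an arbitrary product $AB$ and that can be
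computed on compressed words.

The paper is organized as follows. Sections~\ref{sec:ctl} and~\ref{sec:hsm} contain the definitions
and the known results that we use. Section~\ref{sec:gen} presents the generation algorithm.
Section~\ref{sec:count} deals with the size of single tests and with counting.
Section~\ref{sec:concl} concludes.

\section{Graded CTL and Tests}\label{sec:ctl}

A {\em Kripke structure} $\K$ over a set $AP$ of atomic propositions is a finite directed graph with
an initial state, in which each state $s$ has a label $L(s)\subseteq AP$. Let
$\psi=\theta_1\U\theta_2$. Unless stated otherwise, $\theta_1$ and $\theta_2$ are Boolean combinations
of atomic propositions. An {\em evidence} of $\psi$ is a path $s_0\dots s_r$ from the initial state
such that $s_0,\dots,s_{r-1}$ satisfy $\theta_1$ and $s_r$ satisfies $\theta_2$. The graded formula
$E^{>k}\psi$ holds if there are $k+1$ evidences, none of which is a prefix of another \cite{FNP09}.
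The counterexamples to an invariant $\theta$ are the evidences of $\mathit{true}\U\neg\theta$.

Fix a set $O\subseteq AP$ of {\em observable} propositions and put $o(s)=L(s)\cap O$.

\begin{definition}
The {\em test} of an evidence $s_0\dots s_r$ is the word $o(s_0)\cdots o(s_r)$. The set of all tests
is denoted by $\T$.
\end{definition}

Tests are distinct if they are different words. To exclude prefixes as well, it suffices to replace
$\theta_1$ by $\theta_1\wedge\neg\theta_2$ and to let $O$ contain the propositions of $\theta_2$. Then
no test is a proper prefix of another, and distinct tests come from evidences that are distinct in
the sense of graded CTL.

The {\em shortlex} order compares words by length, and words of equal length lexicographically. For
a language $L$, we write $\ell_i(L)$ for the length of its $i$-th word in this order, or $\infty$ if
$|L|<i$. The empty word is $\epsilon$, and $AB=\{ab: a\in A,\ b\in B\}$. A word has {\em period}
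$p\ge1$ if any two of its letters at distance $p$ are equal. By the theorem of Fine and Wilf
\cite{FW65}, a word of length at least $p+p'$ with periods $p$ and $p'$ also has period $\gcd(p,p')$.
Logarithms are in base $2$, and running times refer to a random access machine with logarithmic cost.

\section{Hierarchical State Machines}\label{sec:hsm}

We use the model of \cite{AY01}, in the form given in \cite{NP11}.

\begin{definition}
An {\em HSM} is a tuple $\M=(M_1,\dots,M_h)$ of machines. The vertices of $M_j$ are {\em nodes} and
{\em boxes}. Each node is labeled by a subset of $AP$. There is an initial node $in_j$ and a set
$\OUT_j$ of exit nodes. Each box $b$ expands to a machine of index $\expn(b)<j$. An edge of $M_j$
leads to a vertex $v$ of $M_j$. It has the form $(u,v)$ with $u$ a node of $M_j$, or the form
$((b,z),v)$ with $b$ a box of $M_j$ and $z\in\OUT_{\expn(b)}$.
\end{definition}

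Throughout, $n$ is the total size of $\M$, $\psi$ and $O$.

\head{Semantics.}
The flat Kripke structure $\M_j^F$ has a state $\tuple{u}$ for each node $u$ of $M_j$, with the label
of $u$. For each box $b$ it contains a copy of $\M^F_{\expn(b)}$, in which the state $\tuple{\alpha}$
is renamed $\tuple{b\alpha}$. An edge $(u,v)$ or $((b,z),v)$ gives a transition that starts in
$\tuple{u}$ or $\tuple{bz}$, respectively. It ends in $\tuple{v}$ if $v$ is a node, and in
$\tuple{v\,in_{\expn(v)}}$ if $v$ is a box. The initial state is $\tuple{in_j}$. The tests of $\M$ are
those of $\M_h^F$.

\head{Succinctness.}
A {\em circuit} of size $s$ is a sequence of $s$ {\em gates}, one of which is the output. A gate $X$ is
a constant ($\emptyset$, $\epsilon$ or a letter), a union $Y\cup Z$, or a product $YZ$, where $Y$ and
$Z$ are earlier gates. It defines a finite language $L(X)$ of words of length less than $2^s$. An SLP
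is a circuit without unions and without $\emptyset$, so that each of its gates defines one word. We rely
on two known results.

\begin{theorem}[\cite{MSU97,Ryt03}]\label{thm:words}
A growing family of words of length at most $N$ can be maintained deterministically under the
following operations: add a letter, add the concatenation of two members, add a prefix or suffix of
given length of a member, test two members for equality. The $m$-th operation takes time
$\poly(\log N,\log m)$. Within the same bound one can maintain a growing SLP with a gate for every member.
\end{theorem}

The first part is due to Mehlhorn, Sundar and Uhrig. The second is obtained by repeating each operation
on Rytter's balanced grammars. Repeated squaring and binary search give powers of words and lexicographic
comparison from either end, with $O(\log N)$ operations each. All words in our algorithms are stored in
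this way. We call any of these operations, or an arithmetic operation on lengths and counters, a
{\em step}. Duplicates are removed by sorting.

\begin{theorem}[\cite{BFN22}]\label{thm:sumset}
For nonempty sets $E,E'\subseteq\{0,\dots,N\}$, the sumset $E+E'$ can be computed deterministically in
time $|E+E'|\cdot\poly(\log N)$.
\end{theorem}

Loops can make $\T$ infinite, but its first $k$ words are captured by a small circuit.

\begin{lemma}\label{lem:circuit}
Given $\M,\psi,O$ and $k\ge1$, one can build in time $\poly(n,\log k)$ a circuit whose language
$L\subseteq\T$ contains every test $w$ such that fewer than $k$ tests are strictly shorter than $w$.
In particular, $L$ contains the first $\min(k,|\T|)$ tests in shortlex order.
\end{lemma}

\begin{proof}
For each $j$ we define a graph $H_j$. Its vertices are the vertices of $M_j$, the pairs $(b,z)$ with $b$
a box of $M_j$ and $z\in\OUT_{\expn(b)}$, and a sink $\top$. Its edges are labeled by languages. For
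$t\in\OUT_j\cup\{\top\}$, let $R_{j,t}$ be the set of words read along the walks from $in_j$ to $t$.
The edges are:
\begin{itemize}
\item $u\to v$ with label $o(u)$, for each edge $(u,v)$ such that $u$ satisfies $\theta_1$;
\item $(b,z)\to v$ with label $o(z)$, for each edge $((b,z),v)$ such that $z$ satisfies $\theta_1$;
\item $u\to\top$ with label $o(u)$, for each node $u$ that satisfies $\theta_2$;
\item $b\to(b,z)$ with label $R_{\expn(b),z}$, and $b\to\top$ with label $R_{\expn(b),\top}$.
\end{itemize}
Cut a path of $\M_j^F$ at the transitions that come from edges of $M_j$. By induction on $j$, this shows
that $R_{j,z}$ consists of the words $o(s_0)\cdots o(s_{r-1})$ for the paths $s_0\dots s_r$ from
$\tuple{in_j}$ to $\tuple z$ in which $s_0,\dots,s_{r-1}$ satisfy $\theta_1$, and that $R_{j,\top}$ is the
set of tests of $\M_j^F$. Hence $\T=R_{h,\top}$.

Let $m=O(n^2)$ bound the number of vertices of each $H_j$. For $j=1,\dots,h$, form the adjacency matrix of
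$H_j$, using the gates already built in place of the languages $R_{j',t}$ with $j'<j$. Add $\epsilon$ on the
diagonal and square the matrix $\lceil\log(mk)\rceil$ times. The entry $(in_j,t)$ is the gate used in place
of $R_{j,t}$. This takes $O(hm^3\log(mk))$ gates, and the output language $L$ is contained in $\T$.

A test $w$ is described by a walk in $H_h$ together with, recursively, a walk for each use of an edge of
the fourth kind. If all these walks have at most $mk$ edges, then $w\in L$. Otherwise one of them visits
some vertex at least $k+1$ times. For $r=1,\dots,k$, delete the part between the first and the $(r+1)$-th
visit. Every cycle of $H_j$ contains an edge labeled by a letter, so we obtain $k$ tests of different
lengths, all shorter than $w$.
\end{proof}

\section{Test Generation Problem}\label{sec:gen}

The {\bf test generation problem} asks for $\min(k,|\T|)$ distinct tests. Our algorithm evaluates the
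circuit of Lemma~\ref{lem:circuit} and keeps at most $k$ words at each gate. The difficulty lies in the
product gates: two sets of $k$ words give $k^2$ pairs, which may produce only $O(k)$ different words. We
first show how to compute a product in time near-linear in its size, and then describe the whole algorithm.

\head{Progressions.}
A {\em progression} is a nonempty subset of $\rho^*b$, where $\rho$ and $b$ are words and $\rho\neq\epsilon$.
We use the following observation twice:
\begin{equation}\label{eq:cancel}
\text{if neither $a$ nor $a'$ ends with $\rho$, and $a\rho^eb=a'\rho^{e'}b$, then $a=a'$ and $e=e'$.}
\end{equation}
Indeed, $e<e'$ would give $a=a'\rho^{e'-e}$, and the case $e>e'$ is symmetric.

We begin by partitioning a {\em chain} into progressions. A chain is a nonempty set $C$ of suffixes of one
word $v$. Assume $|v|<N=2^\lambda$, and pad $v$ on the left with copies of any letter to length $4N$. Let
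$b_j$ be the suffix of $v$ of length $j$. The numbers $j<N$ with $b_j\in C$ are called {\em marks}.

For $q=N,N/2,\dots,1$, the {\em cells} of width $q$ are the intervals $[rq,(r+1)q)\subseteq[0,N)$ with $r$
an integer. The {\em context} of a mark $j$ in a cell of width $q$ is the word $c$ of length $3q$ such that
$b_{j+3q}=c\,b_j$.

The procedure visits the cells by decreasing width. When it reaches a cell $I$, let $J_I$ be the set of marks
in $I$ that have not yet been removed. If $J_I\ne\emptyset$, it divides $J_I$ into {\em classes} of marks with
the same context, removes a largest class $Q_I$, and outputs
\[
P_I=\{b_j: j\in Q_I\}.
\]
Cells with $J_I=\emptyset$ are skipped, and we put $Q_I=P_I=\emptyset$ for them. A cell of width $1$ holds at
most one mark, so the nonempty sets $P_I$ partition $C$. The first claim shows that they are progressions.

\begin{claim}\label{cl:prog}
Let $Q$ be a class with at least two marks in a cell of width $q$. Let $j$ be its least mark and $c$ its
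context. Then the least period $p$ of $c$ is smaller than $q$. If $\rho$ is the suffix of $c$ of length $p$,
then $b_{j'}\in\rho^*b_j$ for all $j'\in Q$.
\end{claim}

\begin{proof}
Let $j'\in Q$ with $t=j'-j>0$. The word $c$ has two occurrences in $v$ at distance $t<q$, so it has period
$t$. Thus $p\le t<q$. By the theorem of Fine and Wilf and the minimality of $p$, the number $p$ divides $t$.
Now $b_{j'}=x\,b_j$, where $x$ is the suffix of $c$ of length $t$, and $x=\rho^{t/p}$.
\end{proof}

We call $\rho$ the {\em root} of $Q$.

\begin{claim}\label{cl:phase}
Let $Q\neq Q'$ be classes of the same cell, both with at least two marks. Then the context of $Q'$ does not
end with the root of $Q$.
\end{claim}

\begin{proof}
Let $q$ be the width of the cell, let $c,c'$ be the two contexts, and let $p,p'<q$ be their least periods.
Choose a mark in each class. The corresponding occurrences of $c$ and $c'$ in $v$ overlap in more than $2q$
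letters. The overlap has periods $p$ and $p'$, and hence period $g=\gcd(p,p')$. So $c$ has a factor of length
$p$ that is a power of a word of length $g$, and therefore $c$ has period $g$. It follows that $p=g$, and
likewise $p'=g$. If $c'$ ended with the root of $Q$, then $c$ and $c'$ would have the same length, the same
period $p$ and the same last $p$ letters. They would be equal, contrary to $Q\ne Q'$.
\end{proof}

Now let $A$ be any finite set of words. For a word $w$, let $\mu(w)$ be the length of the longest common
suffix of $w$ and $v$. For a cell $I=[rq,(r+1)q)$ put
\[
W_I=\{w\in AC:\ rq\le\mu(w)<(r+4)q\}.
\]
A word belongs to at most four such sets of a given width, so
\begin{equation}\label{eq:four}
\sum_{I\text{ of width }q}|W_I|\le 4\,|AC|.
\end{equation}
A pair $(a,j)\in A\times J_I$ is {\em matched in $I$} if $a$ ends with the context of $j$ in $I$. If the pair
is not matched, then $j\le\mu(ab_j)<j+3q$, and hence $ab_j\in W_I$. It remains to control the matched pairs.
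This is the purpose of removing a largest class.

\begin{claim}\label{cl:charge}
At most $2|W_I|$ pairs $(a,j)$ with $j\in J_I\setminus Q_I$ are matched in $I$.
\end{claim}

\begin{proof}
We may assume $J_I\neq\emptyset$. All contexts in $I$ have the same length, so each $a\in A$ is matched with
the marks of at most one class. Let $A_1$ be the set of words matched with a class other than $Q_I$ that has
exactly one mark. Let $A_2$ be the set of words matched with a class other than $Q_I$ that has at least two.
Since $Q_I$ is a largest class, the number of pairs in question is at most $|A_1|+|A_2|\,|Q_I|$.

No word of $A_1\cup A_2$ is matched with a mark of $Q_I$. Hence $(A_1\cup A_2)P_I\subseteq W_I$, and in
particular $|A_1|\le|W_I|$. If $A_2\neq\emptyset$, then $|Q_I|\ge2$. Let $\rho$ be the root of $Q_I$. By
Claim~\ref{cl:phase}, no word of $A_2$ ends with $\rho$. Claim~\ref{cl:prog} and (\ref{eq:cancel}) now give
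$|A_2|\,|Q_I|=|A_2P_I|\le|W_I|$.
\end{proof}

We can now state the partition theorem. The partition does not depend on $A$.

\begin{theorem}\label{thm:partition}
Every finite nonempty set $B$ of words of length less than $2^\lambda$ has a partition into progressions
$P_1,\dots,P_t$ such that, for every finite set $A$ of words,
\[
\sum_{i=1}^t|AP_i|\ \le\ (1+16\lambda)(1+\log|B|)\,|AB|.
\]
The partition, with a presentation $P_i=\{\rho^eb:e\in E\}$ of each part, can be computed in
$|B|\cdot\poly(\lambda,\log|B|)$ steps.
\end{theorem}

\begin{proof}
First consider a chain $C$. The cell of width $N$ contributes at most $|AC|$ to the sum. Every other cell is
one of the two halves $I',I''$ of a cell $I$. The sets $Q_{I'}$ and $Q_{I''}$ are disjoint subsets of
$J_I\setminus Q_I$. Each word of $AP_{I'}$ lies in $W_I$ or is the product of a pair in $A\times Q_{I'}$ that is
matched in $I$. The same holds for $I''$. By Claim~\ref{cl:charge},
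\[
|AP_{I'}|+|AP_{I''}|\le 2|W_I|+2|W_I|.
\]
We sum over the $\lambda$ widths greater than $1$ and use (\ref{eq:four}). This gives
$\sum_I|AP_I|\le(1+16\lambda)|AC|$.

For a general $B$, form the forest in which the parent of a word is its longest proper suffix in $B$. Decompose
the forest into heavy paths \cite{ST83}: each inner vertex continues its path into a child with the most
descendants. Each of these paths is a chain. A downward move that changes path at least halves the number of
descendants, so a path from a root meets at most $1+\log|B|$ chains. If $w\in AC$, then $w$ has a suffix in $C$,
and all suffixes of $w$ in $B$ lie on one path from a root. Thus $\sum_C|AC|\le(1+\log|B|)|AB|$. Partitioning
each chain as above proves the inequality.

To build the forest, sort $B$ lexicographically from the right. This lists the forest in preorder, and a scan
with a stack finds the parents. For each chain and each width, we find the classes by sorting the remaining marks
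by cell and context. For a part with at least two words, let $b$ be its shortest word, let $g$ be the greatest
common divisor of the differences of its marks, and take for $\rho$ the suffix of length $g$ of its context.
By Claim~\ref{cl:prog}, this $\rho$ is a power of the root and the part is contained in $\rho^*b$. For a part
with one word, take $E=\{0\}$ and any $\rho$.
\end{proof}

\begin{corollary}\label{cor:product}
Let $A,B$ be finite nonempty sets of words of length less than $2^\lambda$.
\begin{enumerate}
\item The set $AB$ can be computed in $|AB|\cdot\poly(\lambda,\log|AB|)$ steps.
\item If $|A|,|B|\le k$, then $\min(k,|AB|)$ distinct words of $AB$ can be computed in
$k\cdot\poly(\lambda,\log k)$ steps.
\end{enumerate}
\end{corollary}

\begin{proof}
1. Note that $|A|,|B|\le|AB|$. Partition $B$ by Theorem~\ref{thm:partition}, and consider a part
$P=\{\rho^eb:e\in E\}$. By binary search, write each word of $A$ as $a\rho^e$, where $a$ does not end with
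$\rho$. Let $E_a$ be the set of exponents that occur with $a$. By (\ref{eq:cancel}), the words
\[
a\rho^eb\qquad(e\in E_a+E)
\]
list $AP$ without repetition. By Theorem~\ref{thm:sumset}, and since $|A|\le|AP|$, they are computed in
$|AP|\cdot\poly(\lambda,\log|A|)$ steps. We do this for all parts and remove the duplicates.
Theorem~\ref{thm:partition} bounds the total cost.

2. Let $\tau=k\cdot\poly(\lambda,\log k)$ bound the number of steps of the algorithm in part~1 whenever the
product has at most $2k$ words. Let $B_r$ consist of the first $r$ words of $B$. A {\em trial} for $r$ runs that
algorithm on $A$ and $B_r$, and is aborted after $\tau$ steps. The trial for $r=1$ finishes. If the trial for
$r=|B|$ finishes, we have all of $AB$. Otherwise, bisection finds with $O(\log k)$ trials an $r$ whose trial
finished while the trial for $r+1$ did not. Then $|AB_{r+1}|>2k$, so the computed set $AB_r$ has more than
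$2k-|A|\ge k$ words. In either case we discard all but $k$ words if there are more.
\end{proof}

\head{The algorithm.}
We must choose which words to keep at a gate so that short tests are not lost. Fix $k\geq1$. For $\alpha\ge1$,
say that $S$ {\em $\alpha$-covers} a language $L$ if $S\subseteq L$ and, for each $w\in L\setminus S$, the set
$S$ has at least $k$ words of length at most $\alpha|w|$. For example, any subset of $L$ that contains
$\min(k,|L|)$ shortest words of $L$ is a $1$-cover.

\begin{lemma}\label{lem:cover}
Suppose that $S$ $\alpha$-covers $L$ and that $S'$ $\alpha$-covers $L'$.
\begin{enumerate}
\item $S\cup S'$ $\alpha$-covers $L\cup L'$, and $SS'$ $\alpha$-covers $LL'$.
\item If $R$ $\beta$-covers $S$, then $R$ $\alpha\beta$-covers $L$.
\item $\ell_i(S)\le\alpha\,\ell_i(L)$ for all $i\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The case of the union is immediate. Let $x\in L$ and $y\in L'$ with $xy\notin SS'$. By symmetry assume
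$x\notin S$. Then $S$ has $k$ words $x'$ with $|x'|\le\alpha|x|$. Whether or not $y\in S'$, there is
$y'\in S'$ with $|y'|\le\alpha|y|$. The $k$ words $x'y'$ are distinct and have length at most $\alpha|xy|$.

2. Let $w\in L\setminus R$. If $w\in S$, we are done. Otherwise $S$ has $k$ words of length at most $\alpha|w|$.
Either all of them are in $R$, or one is missing, and then $R$ has $k$ words of length at most $\alpha\beta|w|$.

3. Assume $|L|\ge i$. Either $S$ contains the first $i$ words of $L$, or it misses one of them and so has $k$
words of length at most $\alpha\ell_i(L)$.
\end{proof}

Let $0<\varepsilon\le1$ be rational. The procedure $\mathrm{Suite}(k)$ builds the circuit of
Lemma~\ref{lem:circuit}. Let $s$ be its size and put $\delta=\varepsilon/(2s)$. For each gate $X$, in order, the
procedure computes a set $S_X$ of at most $k$ words.
\begin{itemize}
\item If $X$ is a constant, then $S_X=L(X)$.
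\item If $X=Y\cup Z$, it keeps the $k$ shortest words of $S_Y\cup S_Z$, or all of them if there are fewer.
\item If $X=YZ$, it sorts $S_Y$ by length and cuts it into groups. A new group starts whenever a length exceeds
$1+\delta$ times the first length of the current group. This gives $O(s/\delta)$ groups. It does the same with
$S_Z$. For each group $A$ of $S_Y$ and each group $B$ of $S_Z$, it computes $\min(k,|AB|)$ words of $AB$ by
Corollary~\ref{cor:product}. Among all the distinct words obtained, it again keeps the $k$ shortest.
\end{itemize}
This leads to the first main result.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given an HSM, a formula $\theta_1\U\theta_2$ with propositional operands,
a set $O$ and a rational $0<\varepsilon\le1$, lists all the tests $w_1,w_2,\dots$ without repetition, as gates of
one growing SLP. It satisfies
\[
|w_i|\le(1+\varepsilon)\,\ell_i(\T)\quad\text{for every } i,
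\]
and the delay before $w_i$, or before termination if $|\T|=i-1$, is $\poly(n,\log i,1/\varepsilon)$. In particular,
$\min(k,|\T|)$ distinct tests are generated in time $k\cdot\poly(n,\log k,1/\varepsilon)$.
\end{theorem}

\begin{proof}
We first analyze $\mathrm{Suite}(k)$. We claim that if $X$ is the $r$-th gate, then $S_X$ $(1+\delta)^r$-covers
$L(X)$. For constants this is clear, and for unions it follows from Lemma~\ref{lem:cover}. Let $X=YZ$. For two
groups $A$ and $B$, the lengths in $AB$ differ by a factor of at most $1+\delta$. So the words computed for this
pair $(1+\delta)$-cover $AB$. By Lemma~\ref{lem:cover}, $S_X$ $(1+\delta)$-covers $S_YS_Z$, which in turn
$(1+\delta)^{r-1}$-covers $L(X)$. This proves the claim.

The language of the circuit $1$-covers $\T$ by Lemma~\ref{lem:circuit}, and
$(1+\delta)^s\le e^{\varepsilon/2}\le1+\varepsilon$. Thus $\mathrm{Suite}(k)$ returns a $(1+\varepsilon)$-cover of
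$\T$, which has exactly $\min(k,|\T|)$ words. It calls Corollary~\ref{cor:product} $O(s^3/\delta^2)$ times, with
$\lambda=s=\poly(n,\log k)$. By Theorem~\ref{thm:words}, its running time is $k\cdot\poly(n,\log k,1/\varepsilon)$.

The listing proceeds in stages $j=0,1,\dots$. Stage $j$ computes $S_j=\mathrm{Suite}(2^j)$. It then repeatedly
selects a shortest word of $S_j$ that has not been selected before, until $|S_j|$ words have been selected over all
stages. If $|S_j|<2^j$, then $S_j=\T$ and this is the last stage. The $i$-th selected word is a shortest word of
some $S_j$, with $i\le 2^j$, outside a set of $i-1$ words. So its length is at most
$\ell_i(S_j)\le(1+\varepsilon)\ell_i(\T)$.

Every test $w$ is selected. This is clear if $\T$ is finite. Otherwise, take $j$ such that $2^{j-1}$ exceeds the
number of tests of length at most $2|w|$. Then $w\in S_j$ by the definition of a cover, and stage $j$ selects
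$2^{j-1}$ new words by increasing length. So $w$ has been selected by the end of this stage.

The delay is obtained by the usual buffering argument, see \cite{CS19}. Gates of the SLP are printed when they are
created, and a test is released by printing the name of its gate. If stage $j$ is not the last, it selects at least
$2^{j-1}$ tests, each of index greater than $2^{j-1}$. Stage $j+1$ takes time $2^j\poly(n,j,1/\varepsilon)$. We
release the tests of stage $j$ at regular intervals within this time bound while stage $j+1$ runs, and release
those that remain when it ends. The tests of the last stage are released at once.
\end{proof}

The theorem can be applied in the wider setting of \cite{NP11} after a preprocessing of the machine. In a
scope-dependent HSM \cite{LNPP08}, boxes have labels too, which all the states inside them inherit. Let $AP'$
consist of $O$ and the propositions of $\psi$. Make one copy of each machine for each $P\subseteq AP'$, and add
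$P$ to the labels of its nodes. In the copy for $P$, let a box with label $P'$ expand to the copy for
$P\cup(P'\cap AP')$. Starting from the copy of $M_h$ for $\emptyset$, we obtain an HSM with the same tests, larger
by a factor $2^{|AP'|}$. If $\theta_1$ and $\theta_2$ contain temporal operators, the labeling algorithm of
\cite{NP11} can be run first to turn them into atomic propositions. In both cases $n$ becomes the size of the
enlarged machine.

\section{Test Counting Problem}\label{sec:count}

The {\bf test counting problem} asks, for $\M,\psi,O$ and a number $k$ in binary, whether $|\T|>k$. It is the
observable counterpart of checking $E^{>k}\psi$. Theorem~\ref{thm:main} solves it in time $k\cdot\poly(n,\log k)$,
which is exponential in the length of the input. To find its exact complexity, we first show that each of the
first $k$ tests has a short description of its own.

A {\em derivation} of a gate $X$ is a tree whose root is labeled $X$. If $X$ is a letter or $\epsilon$, the root is
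a leaf. If $X=Y\cup Z$, it has one subtree, a derivation of $Y$ or of $Z$. If $X=YZ$, it has two subtrees,
derivations of $Y$ and of $Z$. The {\em yield} is the word on the leaves, and the yields of the derivations of $X$
form $L(X)$. The {\em dag size} of a derivation is the number of its distinct subtrees. After sharing equal
subtrees we obtain a {\em derivation dag}. It can be checked in polynomial time and gives an SLP for the yield.

The next lemma is a form of the familiar fact that only the number of uses of each rule matters for the length of
a derived word, cf.~\cite{Huy84}.

\begin{lemma}\label{lem:length}
In a circuit of size $s$, if $L(X)$ contains a word of length $r$, then some word of length $r$ in $L(X)$ has a
derivation of dag size at most $4s^2$.
\end{lemma}

\begin{proof}
A {\em rule} is a gate, together with the choice of an operand if the gate is a union. There are at most $2s$
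rules. Fix a derivation of a word of length $r$, and let $m_R$ be the number of uses of the rule $R$ in it. We build
another derivation with the same numbers.

Each gate has a pool of finished derivations, initially empty. A pool is a list of {\em batches}, where a batch is
one tree with a multiplicity. We process the rules with $m_R>0$ in the order of their gates. For each operand of $R$,
withdraw $m_R$ trees from the front of its pool, which splits at most one batch. Combine the withdrawn lists position
by position, and put the $m_R$ resulting trees in the pool of the gate of $R$. A constant contributes one batch of
leaves. In the fixed derivation, each gate other than $X$ occurs exactly as often as it is required as an operand.
So no pool runs short, and at the end a single tree remains. It is a derivation of $X$ with $r$ letters.

If the two withdrawals for a product consist of $g$ and $g'$ batches, they remove at least $g+g'-2$ whole batches
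from the pools, and their combination has at most $g+g'-1$ batches. A union removes at least $g-1$ batches and
adds $g$. Hence each rule increases the total number of batches by at most one. There are thus at most $2s$ batches
after any rule, so each rule creates at most $2s$ distinct trees.
\end{proof}

The lemma preserves the length of a word but may change the word. The next argument shows that this matters in only
a few places of a derivation, since otherwise there would be many earlier words.

\begin{theorem}\label{thm:size}
The $i$-th word in shortlex order of the language of a circuit of size $s$ has a derivation of dag size at most
$9s^3(1+\log i)$. Consequently, for an HSM and an until formula with propositional operands, the $i$-th test in
shortlex order has an SLP of size $\poly(n,\log i)$.
\end{theorem}

\begin{proof}
For a gate $X$ with $L(X)\ne\emptyset$, let $\least(X)$ be the first word of $L(X)$. If $X=YZ$, it equals
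$\least(Y)\least(Z)$. If $X=Y\cup Z$, it equals $\least(Y)$ or $\least(Z)$. So it has a derivation of dag size at
most $s$.

Fix a derivation of the $i$-th word $w$. Call a vertex with label $X$ and yield $u$ {\em tame} if $u=\least(X)$, or
if $u$ is the only word of its length in $L(X)$. Leaves are tame. By the previous paragraph and
Lemma~\ref{lem:length}, the subtree at a tame vertex can be replaced by one with the same yield and dag size at most
$4s^2$. We may therefore assume that the root is not tame.

Let $V$ be the set of vertices that are not tame and have no tame ancestor. Let $v_1,\dots,v_r$ be the vertices of
$V$ with no child in $V$. Let $X_1,\dots,X_r$ be their labels and $u_1,\dots,u_r$ their yields. These yields occupy
disjoint factors of $w$, and each $u_j$ can be replaced by any word of $L(X_j)$ independently of the others. Since
$v_j$ is not tame, $\least(X_j)$ precedes $u_j$, and $L(X_j)$ has a word $u_j'\neq u_j$ of length $|u_j|$. There are
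two cases.
\begin{itemize}
\item Suppose $|\least(X_j)|=|u_j|$ for all $j$. Replace $u_j$ by $\least(X_j)$ for any set of indices $j$. This gives
$2^r$ distinct words of the language, none of them later than $w$.
\item Suppose $|\least(X_{j_0})|<|u_{j_0}|$ for some $j_0$. Replace $u_{j_0}$ by $\least(X_{j_0})$, and replace $u_j$ by
$u_j'$ for any set of the other indices. This gives $2^{r-1}$ distinct words of the language, all shorter than $w$.
\end{itemize}
In both cases $r\le1+\log i$. A branch of the derivation has at most $s$ vertices, so $|V|\le s(1+\log i)$. The vertices
of $V$ have at most $2|V|$ children outside $V$, and all of these are tame. Replacing their subtrees gives dag size at
most $|V|(1+8s^2)\le9s^3(1+\log i)$. For the second statement, apply Lemma~\ref{lem:circuit} with $k=i$.
\end{proof}

We now turn to complexity. Recall that $\mathrm{PP}^{\mathrm{NP}}$ is the class of problems that ask whether the number
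of polynomially long strings with a given $\mathrm{P}^{\mathrm{NP}}$ property exceeds a threshold. The following problem
is complete for it \cite{Wag86,Tor91}: given a 3-CNF formula $F(x,y)$ and a number $k'$, are there more than $k'$
assignments $x$ such that $\exists y\,F(x,y)$? We also use that, under SETH, Subset Sum with $r$ numbers and target $t$
cannot be solved in time $t^{1-\gamma}\poly(r)$ for any $\gamma>0$ \cite{ABHS19}. The reduction below follows the
classical ones for succinctly described sets of integers \cite{Huy84,Wag86}. The new part is the upper bound for
arbitrary observations.

\begin{theorem}\label{thm:count}
The test counting problem, for HSMs and until formulas with propositional operands, is
$\mathrm{PP}^{\mathrm{NP}}$-complete. Under SETH it cannot be solved in time $k^{1-\gamma}\poly(n)$ for any $\gamma>0$.
Both lower bounds hold for single-exit machines, one proposition $f$, and the formula $\neg f\U f$.
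\end{theorem}

\begin{proof}
Build the circuit of Lemma~\ref{lem:circuit} for $k+1$, and let $s$ be its size. Encode the derivation dags of its
output gate of size at most $9s^3(1+\log(k+1))$ as strings of one polynomial length. Their yields are tests, and by
Theorem~\ref{thm:size} they include the first $\min(k+1,|\T|)$ tests. Call such an encoding {\em canonical} if no smaller
one has the same yield. By Theorem~\ref{thm:words}, this is a coNP property. Now $|\T|>k$ if and only if more than $k$
encodings are canonical. This proves membership.

For the lower bounds, we first realize sets of numbers as sets of tests. For each $a\ge1$ there is a single-exit HSM with
$O(1+\log a)$ vertices whose flat structure is a path of $a$ states with empty labels. For $a\le3$ it is the path itself.
For $a\ge4$ it consists of the initial node, two boxes for $\lfloor(a-2)/2\rfloor$, one more node if $a$ is odd, and the exit.

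Call a set of the form $a_0+\{0,a_1\}+\dots+\{0,a_r\}$ a {\em cube}. We realize it by a sequence of nodes in which
consecutive nodes are joined through the box for $a_j$, and for $j\ge1$ also by a direct edge. The box for $a_0$ is omitted
if $a_0=0$. For a union $Z$ of cubes, pad these sequences to the same number of nodes. Put them in parallel between an
initial node and a final node with a self-loop. Only the final node is labeled $f$, and $O=\{f\}$. The tests are then the
words $\emptyset^{\,c+z}\{f\}$ with $z\in Z$, for a fixed $c$. So $|\T|=|Z|$.

Let $F(x,y)$ be given, with $x=x_1\dots x_m$. The standard reduction to Subset Sum produces positive numbers $a_1,\dots,a_r$
and a target $t$. Each subset with sum $t$ encodes a satisfying assignment, each satisfying assignment is so encoded, and we
may number the items so that $a_j$ is chosen exactly when $x_j$ is true, for $j\le m$. Let $D$ be the least power of two
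greater than both $t$ and $\sum_ja_j$. For $j\le m$, add $2^{j-1}D$ to $a_j$. Let $Z_0$ be the cube of all subset sums of the
new numbers, and let
\[
Z_1=\{z:\ 0\le z<2^mD,\ z\not\equiv t \pmod D\}.
\]
The set $Z_1$ is a union of $\log D$ cubes: fix one of the low $\log D$ bits to differ from that bit of $t$, and leave all
other bits free. The elements of $Z_0\setminus Z_1$ are the numbers $t+D\sum_jx_j2^{j-1}$ such that $\exists y\,F(x,y)$. Hence
\begin{equation}\label{eq:count}
|Z_0\cup Z_1|=2^m(D-1)+|\{x:\exists y\,F(x,y)\}|.
\end{equation}
Taking $k=2^m(D-1)+k'$ proves $\mathrm{PP}^{\mathrm{NP}}$-hardness.

Finally, apply the construction with $m=0$ to any Subset Sum instance with $1\le a_j\le t$. The machine has size
$\poly(r,\log t)$. It has more than $k=D-1<2rt$ tests if and only if the instance has a solution. An algorithm with running
time $k^{1-\gamma}\poly(n)$, where $0<\gamma<1$, would thus solve Subset Sum in time $t^{1-\gamma/2}\poly(r)$.
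\end{proof}

Language equivalence of HSMs is EXPSPACE-complete in general \cite{AKY99}. A bound on the number of tests lowers the complexity
considerably, even if the bound is exponential.

\begin{corollary}
Let two HSMs be given, with an until formula with propositional operands, a set $O$ and a number $k$ in binary. Under the promise
that each has at most $k$ tests, deciding whether they have the same tests is $\Pi_2^p$-complete.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:circuit} and Theorem~\ref{thm:size}, every test of either machine has a derivation dag of polynomial size. It
suffices to check that for each such dag of one machine there is one of the other with the same yield. For hardness, compare
$Z_0\cup Z_1$ with the cube $\{0,\dots,2^mD-1\}$, using the same offset $c$. By (\ref{eq:count}), the two sets are equal if and
only if $\forall x\exists y\,F(x,y)$.
\end{proof}

Our last result concerns direct access to a test. Binary search on the letters of the test would take exponentially many rounds,
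so we search among the derivation dags instead.

\begin{theorem}\label{thm:select}
Consider the following task: given an HSM, an until formula with propositional operands, a set $O$ and a number $i$ in binary,
compute an SLP for the $i$-th test in shortlex order, or report that $|\T|<i$. It is solvable in polynomial time with a
$\#\mathrm P$ oracle. It is $\#\mathrm P$-hard under Turing reductions already for flat Kripke structures.
\end{theorem}

\begin{proof}
We use three facts about the polynomial hierarchy PH. A $\#\mathrm P$ oracle suffices to decide any PH property in polynomial time
\cite{Tod91}. It also suffices to count exactly the strings of a given polynomial length with a PH property \cite{TW92}. Such a count
can be estimated within a factor $2$ in deterministic polynomial time with a PH oracle, by the relativized form of Stockmeyer's theorem
\cite{Sto85}.

Take the canonical encodings from the proof of Theorem~\ref{thm:count}, with $k+1=i$. Order them by the shortlex order of their yields,
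which is decidable in polynomial time by Theorem~\ref{thm:words}. If there are fewer than $i$ encodings, then $|\T|<i$. Otherwise we
need the $i$-th one. We maintain an interval of this order that contains it, described by its endpoints, and compute the exact number
$c$ of encodings in the interval.

Call an element of the interval a {\em pivot} if the estimates for the number of elements of the interval not after it, and for the
number not before it, are both at least $c/4$. A median is a pivot. Being a pivot is a PH property of the element, the endpoints and
$c$, so we can find a pivot bit by bit. We compute its exact rank. Either it is the element sought, or we continue strictly on one side
of it, which discards at least $c/8$ elements. Initially $c$ is at most exponential, so polynomially many rounds suffice.

For hardness, take a DNF formula with $m$ variables. For each term build a layered graph whose paths spell out, by one observable
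proposition, the assignments that satisfy the term. Put these graphs in parallel between an initial state and a final state labeled $f$.
The tests of $\neg f\U f$ correspond bijectively to the satisfying assignments. Binary search on $i\le2^m$ finds their number, and
computing this number is $\#\mathrm P$-hard.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that one run on a hierarchical machine can deliver many observably different tests. For until formulas with propositional
operands, each further test costs time polynomial in the size of the machine and in the logarithm of the number of tests already produced,
whatever the number of exits and the amount of ambiguity. Under SETH the resulting near-linear dependence on the grade is optimal. Up to
polynomial-time Turing reductions, the hierarchy adds nothing to the cost of threshold counting or of selecting the $i$-th test.

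Several questions remain open. Our algorithm produces observation sequences rather than the underlying paths, and its memory grows linearly
with the number of tests. Its order is by length only up to a factor $1+\varepsilon$. An exact order by the same method would require listing
the smallest elements of a sumset, the problem studied in \cite{BN20}. We have not treated infinite evidences, and we handle scopes only at a
cost exponential in the number of relevant propositions. Finally, we have made no attempt to optimize the polynomial factors.

\end{document}
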